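# Graph Distances and Global Controllability of Networks with Hardening Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note considers connected networks of point masses in $\mathbb R^d$, where arbitrary forces can be applied to the leaders. The agents interact through real analytic potentials that are hardening, meaning that their stiffness grows without bound under stretching. The masses and the potentials may all be different. For undamped networks of this kind, we determine the reachable set from every state. It is an affine subspace, on which the agents move in rigid clusters, with finitely many smaller subspaces removed. Its dimension is at least $2d$ times the number of distinct distance-to-leaders vectors, a bound known to fail for linear couplings. Leaders that distinguish all nodes by distance can steer any state to any other state. If the potentials are homogeneous polynomials of one degree, they can do so in any prescribed time, even under lower-order forces such as linear damping. We also give a polynomial-time algorithm for the exact worst-case dimension of the reachable set.

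## I. Introduction

A basic problem in network control is to decide, from the interaction graph alone, what a few leaders can achieve when the couplings are unknown. For linear diffusive couplings, Yazıcıoğlu, Abbas, and Egerstedt [1] approached it through the distance-to-leaders (DL) vectors. They bounded the rank of the controllability matrix from below by the length $\delta_{\mathcal L}$ of a certain sequence of these vectors. They also asked whether the number $\upsilon_{\mathcal L}\ge\delta_{\mathcal L}$ of distinct DL vectors could be used instead, and showed that it cannot. The gap can be large: two adjacent corners of an $N\times N$ grid give $\upsilon_{\mathcal L}=N^2$ but $\delta_{\mathcal L}<4N$. In this note, we show that $\upsilon_{\mathcal L}$ does give a valid bound for a broad class of nonlinear second-order networks.

The linear theory also includes *equitable partitions* [2], [3] and *zero forcing* [4], [5]. For nonlinear networks, *symmetries* give obstructions [6], [7], and *structural accessibility* describes generic dynamics [8]. The closest earlier results concern networks of oscillators. Cuneo and Eckmann [9] gave sufficient conditions for the bracket rank condition when the motion is one-dimensional and the potentials are polynomial. The idea of using brackets to separate neighbors whose springs are not translates of each other is theirs. Cuneo, Eckmann, Hairer, and Rey-Bellet [10] allowed any dimension and general nondegenerate potentials, but required the driven nodes to be a zero forcing set. On the grid above, this takes $N$ nodes.

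Our main contribution is an exact description of all reachable sets of undamped networks with analytic hardening couplings, for every connected graph, leader set, and spatial dimension (Theorem 3.4). It yields the bound $2d\,\upsilon_{\mathcal L}$, together with a necessary and sufficient graph condition for global controllability under all such couplings and all masses (Theorem 3.5). Under this condition, networks with homogeneous polynomial potentials of one degree can be steered in any time, regardless of lower-order forces (Theorem 3.6). Section IV tests the condition in polynomial time, Section V discusses leader selection, and Section VI concludes the note.

## II. Preliminaries

### A. Graph Theory

Throughout, $\mathcal G=(V,E)$ is a connected undirected graph on $n$ nodes, $\mathcal N_i$ is the neighborhood of $i$, and $\mathcal L\subseteq V$ is a nonempty set of leaders. The *DL vector* of node $i$ is $(dist(i,l))_{l\in\mathcal L}$, and $\upsilon_{\mathcal L}$ is the number of distinct DL vectors. If $\upsilon_{\mathcal L}=n$, then $\mathcal L$ is called a *resolving set*. Two distinct cells of a partition of $V$ are *adjacent* if an edge joins them.

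### B. Leader-Follower Networks

A real analytic function $W:\mathbb R^d\to\mathbb R$ is *hardening* if the smallest eigenvalue of $\nabla^2W(z)$ tends to $+\infty$ as $|z|\to\infty$. Examples are the Fermi–Pasta–Ulam–Tsingou potentials with a positive quartic term, and the formation potentials $(|z|^2-\rho^2)^2$. Sums of translates of hardening functions are hardening. A hardening function tends to $+\infty$, it is not a polynomial of degree at most three, and its Hessian has no nonzero period.

Agent $i$ has a position $q_i\in\mathbb R^d$, a velocity $p_i=\dot q_i$, and a mass $\mu_i>0$. Its dynamics are

$$\mu_i\ddot q_i=-\nabla U_i(q_i)-\sum_{j\in\mathcal N_i}\nabla W_{ij}(q_i-q_j)+u_i. \tag{1}$$

We always assume that each $W_{ij}$ is hardening, that $W_{ji}(z)=W_{ij}(-z)$, and that each $U_i$ is real analytic and bounded below, possibly zero. Followers have $u_i=0$. Leaders have unconstrained piecewise continuous inputs $u_i(t)\in\mathbb R^d$.

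Let $\mathcal R(x)$ be the set of states reachable from $x=(q,p)$ in finite time. The network is *globally controllable* if $\mathcal R(x)=\mathbb R^{2dn}$ for every $x$. For comparison, take unit masses, $U_i=0$, and the non-hardening potentials $w_{ij}|z|^2/2$. Then $\dim\mathcal R(0)$ is $2d$ times the rank studied in [1].

For $C\subseteq V$ and $a\in\mathbb R^d$, let $a_C\in(\mathbb R^d)^n$ equal $a$ on $C$ and zero elsewhere. We write the drift of (1) as $X_0=(p,F(q))$. The input fields are $(0,a_{\{l\}})$ for $l\in\mathcal L$. We use three classical facts about analytic control-affine systems; see [11, Chs. 5 and 8].

- **(F1)** (Nagano, Sussmann.) The *orbit* of a point, obtained by following the system fields forward and backward in time, is a connected immersed analytic submanifold. Its tangent spaces are spanned by the Lie algebra of these fields.
- **(F2)** (Lobry, Bonnard.) Suppose that this Lie algebra has full rank everywhere on a connected manifold, and that the drift is complete and has a dense set of recurrent points. Then piecewise constant inputs steer any point to any other.
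- **(F3)** (Krener.) Suppose that the Lie algebra has full rank $N$ everywhere. From any point, there is an input with $N$ constant pieces whose endpoint has an invertible derivative with respect to the $N$ positive durations.

Adding function multiples of the input fields to the drift changes neither the rank of the Lie algebra nor the rank of the ideal generated by the input fields.

## III. Leader-Follower Distances and Global Controllability

In this section, we show that rigid clusters are the only obstruction to steering (1), and that the nodes of a cluster share a DL vector. We start with two definitions.

**Definition 3.1** *(Cluster Subspace):* Let $\pi$ be a partition of $V$ in which every leader is a singleton cell, and let $c\in(\mathbb R^d)^n$. The affine space

$$S=\{(q,p)\mid q_i-c_i=q_j-c_j,\ p_i=p_j\text{ whenever }i,j\text{ share a cell}\} \tag{2}$$

is a cluster subspace if $F_i=F_j$ on $S$ whenever $i$ and $j$ share a cell.

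These conditions say that all system fields are tangent to $S$, so $S$ is a union of orbits. Its dimension is $2d|\pi|$. The whole state space is a cluster subspace.

**Definition 3.2** *(Balanced Partition):* A partition of $V$ is balanced if every leader is a singleton cell and there are positive numbers $\sigma_i$ on the nodes and $y_{ik}=y_{ki}$ on the edges between distinct cells such that

$$\sum_{i\in A}\sigma_i=1,\qquad \sum_{k\in B\cap\mathcal N_i}y_{ik}=\sigma_i\quad(i\in A) \tag{3}$$

for every cell $A$ and every cell $B$ adjacent to $A$. Let $\beta_{\mathcal L}$ be the least number of cells of a balanced partition.

The partition into singletons is balanced, so $\beta_{\mathcal L}\le n$. The number $\beta_{\mathcal L}$ depends only on $\mathcal G$ and $\mathcal L$.

*Example.* Consider a path on three nodes led by its center. Putting the two ends in one cell gives a balanced partition. If the ends and their couplings are identical, the states in which their positions and velocities agree form a cluster subspace. Theorem 3.4 will show that the reachable sets are this subspace and its complement.

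For $C\subset V$, $j\notin C$, and a configuration $q$, define

$$\psi_j^{C,q}(z)=\frac1{\mu_j}\sum_{k\in C\cap\mathcal N_j}W_{jk}(q_j-q_k+z). \tag{4}$$

This function is hardening whenever $j$ has a neighbor in $C$. We use the following observation twice.

**(O)** Let $i,j\notin C$ have neighbors in $C$, and fix the relative positions within $C$. Then $\nabla^2\psi_i^{C,q}\equiv\nabla^2\psi_j^{C,q}$ for at most one value of $q_i-q_j$.

Indeed, for any $k\in C$, the two functions are translates of fixed hardening functions by $q_i-q_k$ and $q_j-q_k$. Two such values would give the Hessians a nonzero period.

**Lemma 3.1.** *(a) Nodes in the same cell of a balanced partition have the same DL vector. Hence $\beta_{\mathcal L}\ge\upsilon_{\mathcal L}$.*

*(b) The partition of a cluster subspace is balanced, and it determines the subspace. Hence a network has finitely many cluster subspaces.*

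*Proof:* (a) Fix a leader $l$. We show by induction that the ball of radius $s$ around $l$ is a union of cells. This holds for $s=0$. A node at distance $s+1$ has a neighbor in some cell $B$ inside the ball of radius $s$. By (3), every node of its cell has a neighbor in $B$, so that cell lies in the ball of radius $s+1$.

(b) Let $A$ and $B$ be adjacent cells of a cluster subspace $S$. Translating all of $B$ by $-z$ preserves $S$. Differentiating $F_i=F_j$ in $z$ gives

$$\nabla^2\psi_i^{B,q}\equiv\nabla^2\psi_j^{B,q}\qquad\text{for }i,j\in A,\ (q,p)\in S. \tag{5}$$

Choose $(q,p)\in S$ with the cells so far apart that $w_{ik}=\operatorname{tr}\nabla^2W_{ik}(q_i-q_k)$ is positive on every edge between distinct cells. These weights are symmetric. By (5), $\mu_i^{-1}\sum_{k\in B\cap\mathcal N_i}w_{ik}$ is constant on $A$. Normalize the masses to have sum one on each cell, and the weights to have sum one between each adjacent pair. This gives (3).

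By (5) and (O), the relative positions within a cell determine those within every adjacent cell. Starting from a leader, we see that the partition determines all of them. ∎

The next two lemmas supply the directions needed for the rank condition. For analytic functions on $\mathbb R^d$, let

$$\phi*\chi=\nabla\phi\cdot\nabla\chi .$$

Given a finite family $\psi=(\psi_j)_{j\in J}$, let $\mathcal P(\psi)$ be the smallest vector space of $J$-tuples that contains $(\partial^\alpha\psi_j)_{j\in J}$ for all $|\alpha|\ge1$ and is closed under componentwise $*$. By the Leibniz rule, it is also closed under differentiation.

**Lemma 3.2.** *Let $\psi$ be a single hardening function. For every polynomial $h$ and every $N$, some $\phi\in\mathcal P(\psi)$ satisfies $\phi=h+O(|z|^{N+1})$ at the origin.*

*Proof:* Write $\mathcal P=\mathcal P(\psi)$, and let $\mathcal P^+$ be the sum of $\mathcal P$ and the affine functions. Since $(a\cdot z)*\phi=\partial_a\phi$, the space $\mathcal P^+$ is closed under $*$, and $\mathcal P*\mathcal P^+\subseteq\mathcal P$.

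Let $P_k$ be the space of homogeneous polynomials $h$ of degree $k$ such that some element of $\mathcal P^+$ equals $h+O(|z|^{k+1})$. Then

$$\partial_aP_k\subseteq P_{k-1},\qquad P_k*P_{k'}\subseteq P_{k+k'-2}\qquad(k,k'\ge1). \tag{6}$$

We identify $P_2$ with the matrix space $\mathcal H=\{\nabla^2\phi(0)\mid\phi\in\mathcal P^+\}$. By (6), $MM'+M'M\in\mathcal H$ for all $M,M'\in\mathcal H$. It follows that $\mathcal H$ contains every polynomial in $M$ without constant term, and also $MM'M$.

*Step 1: $\mathcal H$ has no nontrivial invariant subspace, and $I\in\mathcal H$.* Given such a subspace, choose $a\neq0$ in it and $b\ne0$ orthogonal to it. Then $\partial_a\partial_b\partial^\alpha\psi(0)=0$ for all $|\alpha|\ge1$, so $\partial_a\partial_b\psi$ is constant. Thus $\partial_a^2\psi$ is constant on the line $\mathbb Rb$, which contradicts hardening.

Since $\psi$ is not quadratic, $\mathcal H\ne0$. The common kernel of $\mathcal H$ is invariant, so it is zero. The sum of the squares of a basis of $\mathcal H$ is therefore positive definite, and $I$ is a polynomial in it without constant term.

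*Step 2: Every $P_k$ is nonzero.* By Step 1, $\mathcal P^+$ contains some $\eta=\frac12|z|^2+h_0+O(|z|^4)$ with $h_0$ a cubic form. We have $\eta*\eta-2\eta=4h_0+O(|z|^4)$. Subtracting a quarter of this from $\eta$, we may assume $h_0=0$.

Some derivative of $\psi$ of order at least four is nonzero at the origin. So $\mathcal P^+$ contains some $\phi=h_2+h_3+O(|z|^4)$ with quadratic part $h_2$ and cubic part $h_3\neq0$. Then

$$\eta*\phi-2\phi=h_3+O(|z|^4),$$

and $h_3\in P_3$. Repeated squaring under $*$ gives nonzero forms of degrees $4,6,10,\dots$, and differentiation gives the remaining degrees.

*Step 3: $\mathcal H$ contains every symmetric matrix.* Let $e$ maximize $h_3$ on the unit sphere, so that $h_3(e)>0$. The matrix $M=\nabla^2h_3(e)$ is the Hessian of $\partial_eh_3$, so it lies in $\mathcal H$. Euler's identity and the optimality conditions give

$$Me=6h_3(e)\,e,\qquad a^TMa\le3h_3(e)\quad\text{for unit }a\perp e.$$

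Thus $6h_3(e)$ is a simple nonzero eigenvalue of $M$, and its projection $ee^T$ lies in $\mathcal H$.

The subspace $\mathcal He$ contains $e$. Let $a=M_1e$ with $M_1\in\mathcal H$, and put $K=M_1ee^T+ee^TM_1=ae^T+ea^T\in\mathcal H$. For any $M_2\in\mathcal H$,

$$(M_2K+KM_2)e=M_2a+(a\cdot e)M_2e+(e^TM_2e)a+(a^TM_2e)e .$$

Hence $M_2a\in\mathcal He$, and Step 1 gives $\mathcal He=\mathbb R^d$. Consequently, $aa^T=M_1ee^TM_1\in\mathcal H$ for every $a\in\mathbb R^d$.

*Step 4: Conclusion.* By (6), $P_k$ is invariant under $h\mapsto Mz\cdot\nabla h$ for all symmetric $M$. Taking commutators extends this to all matrices $M$. These operators act irreducibly on the forms of degree $k$, so $P_k$ contains all such forms. Thus $\mathcal P^+$ realizes every Taylor polynomial.

Finally, choose $\phi\in\mathcal P$ with $\nabla\phi(0)\neq0$. The equation $\phi*\chi=h$ has a smooth solution $\chi$ near the origin, found by integrating along the flow of $\nabla\phi$. Replace $\chi$ by an element of $\mathcal P^+$ with the same Taylor polynomial of degree $N+1$. Then $\phi*\chi\in\mathcal P$ is the required function. ∎

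**Lemma 3.3.** *Let $\psi=(\psi_j)_{j\in J}$ be a finite family of hardening functions, and let $K\subseteq J$ be a class of the equivalence relation $\nabla^2\psi_i\equiv\nabla^2\psi_j$. For every $a\in\mathbb R^d$, some $\phi\in\mathcal P(\psi)$ has $\nabla\phi_j(0)=a$ for $j\in K$ and $\nabla\phi_j(0)=0$ for $j\notin K$.*

*Proof:* The components of any $\phi\in\mathcal P(\psi)$ indexed by $K$ have identical gradients. Also, the $j$th components of $\mathcal P(\psi)$ form the space $\mathcal P(\psi_j)$, to which Lemma 3.2 applies. Call $\phi$ *$N$-flat at $j$* if $\nabla\phi_j=O(|z|^N)$. In that case, $\phi*\chi$ is $(N-1)$-flat at $j$ for every $\chi$.

Fix $i\in K$, $j\notin K$, and $N=|J|+1$. We claim that some $\phi\in\mathcal P(\psi)$ is $N$-flat at $j$ and has $\nabla\phi_i(0)\ne0$. Otherwise, $\nabla\phi_i(0)$ is a linear function of the derivatives of $\phi_j$ of orders $1,\dots,N$ at the origin. That is,

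$$\nabla\phi_i(0)=(R(\partial)\phi_j)(0)\qquad\text{for all }\phi\in\mathcal P(\psi),$$

where $R:\mathbb R^d\to\mathbb R^d$ is a polynomial map with $R(0)=0$. By Lemma 3.2, $R\neq0$. Applying this identity to all derivatives of $\phi$ gives $\nabla\phi_i\equiv R(\partial)\phi_j$. Applying it to $\phi*\phi$ then gives

$$\nabla|R(\partial)\phi_j|^2=R(\partial)|\nabla\phi_j|^2 .$$

By Lemma 3.2, $\phi_j$ can agree with $e^{\xi\cdot z}$ to any order at the origin. Hence

$$2|R(\xi)|^2\xi=|\xi|^2R(2\xi)\qquad\text{for all }\xi\in\mathbb R^d. \tag{7}$$

Comparing degrees shows that $R$ is linear. By (7), every nonzero vector is an eigenvector, so $R=\rho I$ with $\rho^2=\rho$. Thus $R=I$ and $\nabla\phi_i\equiv\nabla\phi_j$ for all $\phi$. This contradicts $j\notin K$ and proves the claim.

As in Step 4 above, multiply the element from the claim by a suitable element of $\mathcal P(\psi)$. This yields $\theta^j\in\mathcal P(\psi)$ that is $(N-1)$-flat at $j$ and has $\theta^j_i=\frac12|z|^2+O(|z|^3)$.

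Now take any $\phi\in\mathcal P(\psi)$ with $\nabla\phi_i(0)=a$, and multiply it successively by the $\theta^j$ for $j\notin K$. Each multiplication preserves the gradient of the $i$th component at the origin. There are at most $|J|-1$ multiplications, so the result is $1$-flat at every $j\notin K$. ∎

**Theorem 3.4.** *Every state $x$ of (1) lies in a smallest cluster subspace $S(x)$, and*

$$\mathcal R(x)=S(x)\setminus\bigcup\{S'\mid S'\subsetneq S(x)\text{ is a cluster subspace}\}. \tag{8}$$

*The union is finite. In particular, the network is globally controllable if and only if it has no proper cluster subspace.*

*Proof:* Let $\mathcal O$ be the orbit of $x$. Put $i$ and $j$ in the same *cluster* if $q_i-q_j$ is constant on $\mathcal O$. Differentiating along $X_0$ gives $p_i=p_j$ and $F_i=F_j$ on $\mathcal O$ for such pairs. So $\mathcal O$ lies in an affine space $S$ of the form (2) whose cells are the clusters. In particular, every tangent vector to $\mathcal O$ is constant on each cluster.

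Call a vector field *tangent* if it is tangent to $\mathcal O$ at every point of $\mathcal O$. Brackets of tangent fields are tangent. Call a cluster $C$ *free* if $(0,a_C)$ is tangent for all $a\in\mathbb R^d$. The input fields are tangent, so each leader is a free singleton cluster.

*Step 1: Every cluster is free.* Let $C$ be free, and let $J$ be the set of nodes outside $C$ with a neighbor in $C$. The field $[(0,a_C),X_0]=(a_C,0)$ is tangent. Repeated brackets of such fields with $X_0$ give the tangent fields $(0,\partial_C^\alpha F)$ for $|\alpha|\ge1$, where $\partial_C$ differentiates along common translations of $C$.

On $\mathcal O$, the components of such a field are constant on $C$. Since $C$ is free, the field stays tangent when these components are replaced by zero. Up to sign, what remains is $(0,Y)$ with

$$Y_j(q)=\nabla\partial^\alpha\psi_j^{C,q}(0)\quad(j\in J),\qquad Y_j=0\quad(j\notin J).$$

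For any $Y(q)$ and $Z(q)$, direct calculation gives the symmetric product of [12]:

$$\big[(0,Y),[X_0,(0,Z)]\big]=(0,\ DZ\,Y+DY\,Z). \tag{9}$$

Our fields vanish outside $J$. For $j\in J$, their $j$th components are $q_j$-gradients of functions of $q_j$ and the positions in $C$. On fields of this form, (9) is exactly the product $*$ of those functions, with the positions in $C$ as parameters. Therefore, at each $(q,p)\in\mathcal O$, Lemma 3.3 applies to the family $(\psi_j^{C,q})_{j\in J}$. It shows that $(0,a_K)$ is tangent to $\mathcal O$ at that point, for every $a$ and every class $K$ of this family.

If $i,j\in J$ lie in different clusters, then $q_i-q_j$ is a nonconstant analytic map on the connected manifold $\mathcal O$. By (O), they can lie in the same class only on a nowhere dense subset of $\mathcal O$. Hence, on a dense subset of $\mathcal O$, each class $K$ is contained in a cluster. It equals that cluster, because the tangent vector $(0,a_K)$ is constant on clusters. By continuity, every cluster that meets $J$ is free. Since $\mathcal G$ is connected, all clusters are free.

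*Step 2: $\mathcal O$ is the right side of (8).* All fields $(0,a_C)$ and $(a_C,0)$ are tangent, so $\mathcal O$ is open in $S$. The identities $F_i=F_j$ extend to $S$ by analyticity, so $S$ is a cluster subspace. Every cluster subspace containing $x$ contains $\mathcal O$, and hence $S$. Thus $S=S(x)$.

This argument applies to every state. The right side of (8) is the set of states $x'$ with $S(x')=S$, so it is a disjoint union of orbits that are open in $S$. By Lemma 3.1, it is the complement in $S$ of finitely many affine subspaces, each of codimension at least $2d\ge2$. It is therefore connected, and it equals $\mathcal O$.

*Step 3: $\mathcal R(x)=\mathcal O$.* No trajectory enters or leaves a cluster subspace, so $\mathcal R(x)\subseteq\mathcal O$. For the converse, add the feedback $-q_l$ to the input of one leader $l$. The new drift conserves $H+\frac12|q_l|^2$, where

$$H=\sum_{i\in V}\Big(\tfrac12\mu_i|p_i|^2+U_i(q_i)\Big)+\sum_{\{i,j\}\in E}W_{ij}(q_i-q_j).$$

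The conserved function has compact sublevel sets, because $\mathcal G$ is connected and each $W_{ij}$ tends to $+\infty$. So the new drift is complete on $\mathcal O$. In the cluster coordinates of $S$, it has the form $\dot Q=P$, $\dot P=\tilde F(Q)$, and it preserves volume. By Poincaré's recurrence theorem, its recurrent points are dense in $\mathcal O$. Facts (F1) and (F2) complete the proof. ∎

In particular, on any connected graph, a single leader can steer (1) between any two states outside a finite union of proper affine subspaces. The graph distances limit how small the reachable set of an exceptional state can be.

**Theorem 3.5.** *For all masses, all potentials allowed in (1), and every state $x$,*

$$\dim\mathcal R(x)\ \ge\ 2d\,\beta_{\mathcal L}\ \ge\ 2d\,\upsilon_{\mathcal L}. \tag{10}$$

*For every $\mathcal G$ and $\mathcal L$, the first inequality is an equality for some masses, potentials, and state. The network is globally controllable for all masses and all such potentials if and only if $\beta_{\mathcal L}=n$. This holds whenever $\mathcal L$ is a resolving set.*

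*Proof:* The inequalities follow from Theorem 3.4 and Lemma 3.1. If $\beta_{\mathcal L}=n$, there is no proper cluster subspace, so the network is globally controllable.

For equality, take a balanced partition with $\beta_{\mathcal L}$ cells and numbers $\sigma,y$ satisfying (3). Set $\mu_i=\sigma_i$, $U_i=0$, and $W_{ik}=y_{ik}|z|^4$, with $y_{ik}=1$ on edges inside a cell. On the space (2) with $c=0$, the forces inside each cell vanish, and (3) gives $F_i=F_j$ within each cell. This space is thus a cluster subspace, and $\dim\mathcal R(0)\le2d\,\beta_{\mathcal L}$. ∎

The second inequality in (10) is also tight. On a hypercube with one leader, the distance layers are balanced with uniform $\sigma$ and $y$ on each layer and each pair of layers. It can also be strict: a path on four nodes with an interior leader has $\upsilon_{\mathcal L}=3$ and $\beta_{\mathcal L}=4$.

The recurrence argument gives no bound on the steering time, and it does not allow damping. For homogeneous potentials, both restrictions can be removed by scaling a loop at the origin, in the manner of Coron's return method [13].

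**Theorem 3.6.** *Let $\beta_{\mathcal L}=n$. Suppose that all $W_{ij}$ and all nonzero $U_i$ in (1) are homogeneous polynomials of the same degree $2r\ge4$. Add to the right side of (1) any locally Lipschitz forces $f_i(q,p)$ such that*

$$|f_i(q,p)|=o\big((|q|+|p|^{1/r})^{2r-1}\big)\quad\text{as }|q|+|p|\to\infty. \tag{11}$$

*Then any state can be steered to any other state in any prescribed time $T>0$.*

*Proof:* First let $f=0$. If $q(t)$ is a trajectory, then so is $\lambda q(\lambda^{r-1}t)$, with a rescaled input. This scaling acts on states by $\Lambda_\lambda(q,p)=(\lambda q,\lambda^rp)$.

By Theorem 3.5 and (F1), the Lie algebra has full rank everywhere. Apply (F3) at the origin, and append a fixed input that returns the resulting endpoint to the origin. Varying the durations in (F3) gives a family of inputs whose endpoint map is a local diffeomorphism onto a neighborhood of the origin. Rescale each member to have total duration one. Since $\Lambda_\lambda$ fixes the origin, the derivative of the endpoint map at the nominal durations stays invertible. After reparametrization, we obtain inputs $u^\theta$, continuous in $L^1[0,1]$ as $\theta$ ranges over a closed ball $\mathcal B$ centered at the origin, such that $u^\theta$ steers $0$ to $\theta$.

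Now restore $f$, and fix states $x^0$ and $x^1$. Put $\tau=\lambda^{1-r}$ and $Q(s)=q(\tau s)/\lambda$. Then $Q$ satisfies (1), with a rescaled input and the additional forces

$$\lambda^{1-2r}f_i(\lambda Q,\lambda^rQ').$$

By (11), these forces tend to zero uniformly on bounded sets as $\lambda\to\infty$. The states $\Lambda_\lambda^{-1}x^0$ and $\Lambda_\lambda^{-1}x^1$ also tend to zero.

Let $\Phi_\lambda(\theta)$ be the state of this system at $s=1$, starting from $\Lambda_\lambda^{-1}x^0$ under $u^\theta$. By Gronwall's inequality, $\Phi_\lambda$ is defined and continuous on $\mathcal B$ for large $\lambda$, and it converges uniformly to the identity. Hence, for all large $\lambda$, the map

$$\theta\mapsto\theta-\Phi_\lambda(\theta)+\Lambda_\lambda^{-1}x^1$$

sends $\mathcal B$ into itself. A Brouwer fixed point gives an input that steers $x^0$ to $x^1$ in time $\tau$.

This works for every sufficiently small $\tau$. Take $\tau=T/N$ with $N$ large, steer $x^0$ to $x^1$, and then steer $x^1$ to itself $N-1$ times. ∎

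Condition (11) allows linear damping and all polynomial position-dependent forces of lower degree, even nonreciprocal ones. For instance, consider a cycle on nine nodes with unit masses and two leaders at distance three, which is one of the counterexamples in [1]. The leaders form a resolving set. With identical linear couplings, the mode $(0,1,-1,0,1,-1,0,1,-1)$ is uncontrollable. With $W_{ij}=\frac12|z|^2+\varepsilon|z|^4$, for any $\varepsilon>0$, the network is globally controllable in every time $T>0$.

The rank condition has a further consequence when the leaders are driven by heat baths.

**Corollary 3.7.** *Let $\beta_{\mathcal L}=n$ and $\mu_i=1$ for all $i$. Suppose that $H$ has compact sublevel sets and that $e^{-bH}$ is integrable for some $b>0$. Replace each leader input $u_l\,dt$ by $-\gamma_lp_l\,dt+\sqrt{2\gamma_lT_l}\,dB_l$, where $\gamma_l,T_l>0$ and the $B_l$ are independent Brownian motions. Then there is at most one invariant probability measure, and any such measure has a smooth density.*

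*Proof:* By [10, Theorem 3.1(1)], this conclusion holds under the stated assumptions on $H$ if the Lie ideal generated by the input fields has full rank everywhere. The friction terms do not affect this rank. By Theorem 3.5, the state space is a single orbit, and the rank of the ideal is constant along an orbit of an analytic system [14]. The Lie algebra is the sum of the ideal and $\mathbb RX_0$. At a minimizer of $H+\frac12|q_l|^2$, the vector $X_0$ lies in the span of the input fields. So the ideal has full rank there. ∎

This replaces the zero forcing hypothesis in the uniqueness result of [10] for analytic hardening couplings. We make no claim about the existence of an invariant measure.

**Remark 3.1** *(Saturating Couplings):* Theorem 3.4 and the inequalities (10) also hold if every $W_{ij}$ is instead analytic, tends to $+\infty$, and has a positive definite Hessian that tends to zero at infinity. An example is $\sqrt{1+|z|^2}$. This class is closed under sums of translates and contains no polynomial of degree at most three. Its Hessians have positive trace and no nonzero period, and $\partial_a^2W$ is not constant on any line for $a\ne0$. These are the only properties used in those proofs.

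## IV. An Algorithm for Computing the Worst-Case Dimension

By Theorem 3.5, the worst-case dimension is $2d\,\beta_{\mathcal L}$. We compute $\beta_{\mathcal L}$ by refining a partition $\pi$ with the help of the linear program

$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_e y_e\\ \text{subject to}\quad&\sigma\ge0,\quad y\ge0,\quad\textstyle\sum_{i\in A}\sigma_i=1&&(A\in\pi),\\&s_{iB}:=\sigma_i-\textstyle\sum_{k\in B\cap\mathcal N_i}y_{ik}\ge0&&(i\in A,\ B\text{ adjacent to }A),\end{aligned} \tag{12}$$

where $e$ ranges over the edges between distinct cells.

Call an optimal solution *central* if each $\sigma_i$, $y_e$, or $s_{iB}$ that is positive in some optimal solution is positive in it. One is obtained by maximizing each of these quantities over the optimal face and averaging the results. Given a central solution, the *label* of $i\in A$ records whether $\sigma_i>0$. For each cell $B$ adjacent to $A$, it also records whether $s_{iB}>0$, and whether $i$ has an edge to $B$ with $y_e=0$.

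**Algorithm 1**

1. Let $\pi$ consist of the leaders as singletons, and one cell containing the followers if there are any.
2. Compute a central solution of (12).
3. Split each cell according to the labels. If any cell was split, go to line 2.
4. Return $|\pi|$.

The analysis uses an averaging argument of the kind that relates equitable partitions to linear programs [15].

**Lemma 4.1.** *If a balanced partition $\pi'$ refines $\pi$, then the labels are constant on each cell of $\pi'$.*

*Proof:* Let $\sigma',y'$ satisfy (3) for $\pi'$, and let $(\sigma,y)$ be the central solution for $\pi$. Write $\sigma(A')$ and $y(A',B')$ for sums over a cell and over the edges between two cells. For $i\in A'\in\pi'$ and $k\in B'\in\pi'$, define new values of the variables in (12) by

$$\bar\sigma_i=\sigma(A')\,\sigma_i',\qquad\bar y_{ik}=y(A',B')\,y'_{ik}.$$

By (3), this preserves the cell sums and the objective. The new slacks are $\bar s_{iB}=\sigma'_i\sum_{j\in A'}s_{jB}$. So $(\bar\sigma,\bar y)$ is optimal.

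By centrality, $\sigma_i$ is positive for all or for none of the nodes of $A'$, and the same is true of each $s_{iB}$. Likewise, $y$ is positive on all or on none of the edges between $A'$ and $B'$. If these cells are adjacent, every node of $A'$ has such an edge. Hence the labels agree on $A'$. ∎

**Proposition 4.2.** *Algorithm 1 returns $\beta_{\mathcal L}$ in polynomial time.*

*Proof:* There are at most $n$ rounds, each solving polynomially many linear programs of polynomial size. Every balanced partition refines the initial partition, and hence, by Lemma 4.1, the final one. It remains to show that the final partition is balanced.

Its labels are constant on cells, so all $\sigma_i$ are positive. Let $A$ and $B$ be adjacent. The total slack on either side is $1-y(A,B)$. If this were positive, all slacks $s_{iB}$ and $s_{kA}$ with $i\in A$, $k\in B$ would be positive. We could then increase $y$ on any edge between $A$ and $B$, contradicting optimality. So the equalities (3) hold, and every node of $B$ has a positive edge to $A$.

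Suppose that some edge between $A$ and $B$ has $y_e=0$. Then every node of $A$ has such an edge. Orient the zero edges from $A$ to $B$, and the positive edges from $B$ to $A$. Every node of $A\cup B$ has an outgoing edge, so there is a directed cycle. Adding a small amount to its zero edges and subtracting the same amount from its positive edges gives another optimal solution. This contradicts centrality. Thus $y>0$, and the partition is balanced. ∎

## V. Distance-Based Leader Selection for Global Controllability

Suppose that the graph is known, but the masses and the hardening potentials are not. By Theorem 3.5, the smallest leader sets that guarantee $\dim\mathcal R(x)\ge2dk$ from every state are exactly the solutions of

$$\underset{\emptyset\ne\mathcal L\subseteq V}{\text{minimize}}\ \ |\mathcal L|\qquad\text{subject to}\quad\beta_{\mathcal L}\ge k. \tag{13}$$

Algorithm 1 checks each candidate. For $k=n$, every resolving set is feasible. So the metric dimension of $\mathcal G$, which is the least size of a resolving set, bounds the number of leaders needed for global controllability. A greedy algorithm finds a resolving set within a factor $O(\log n)$ of that size [16].

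The resulting leader sets can be much smaller than linear couplings permit. With unit masses and identical linear couplings, the number of leaders must be at least the largest multiplicity of a Laplacian eigenvalue.

- *Grids.* The $N\times N$ grid has the eigenvalue $4$ with multiplicity $N-1$, so the linear network needs at least $N-1$ leaders. Two adjacent corners form a resolving set, so two leaders suffice for (1).
- *Hypercubes.* On $n=2^k$ nodes, the linear network needs at least $\binom{k}{\lfloor k/2\rfloor}$ leaders, which is of order $n/\sqrt{\log n}$. One node and $k-1$ of its neighbors form a resolving set, so $\log_2n$ leaders suffice for (1).

## VI. Conclusion

We determined the reachable sets of undamped networks of point masses with analytic hardening couplings, and showed that rigid clusters are the only obstruction to steering them. The nodes of a cluster share a DL vector. The number of distinct DL vectors therefore bounds the reachable dimension from below, and any resolving set gives global controllability. The exact worst-case dimension is a graph parameter computable in polynomial time. For homogeneous polynomial potentials of one degree, the same graph condition allows steering in any time and under lower-order forces. The results assume unconstrained inputs, and they do not estimate the control effort.

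## References

[1] A. Y. Yazıcıoğlu, W. Abbas, and M. Egerstedt, "Graph distances and controllability of networks," *IEEE Trans. Autom. Control*, vol. 61, no. 12, pp. 4125–4130, 2016.

[2] A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, "Controllability of multi-agent systems from a graph-theoretic perspective," *SIAM J. Control Optim.*, vol. 48, no. 1, pp. 162–186, 2009.

[3] S. Zhang, M. Cao, and M. K. Camlibel, "Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents," *IEEE Trans. Autom. Control*, vol. 59, no. 3, pp. 745–750, 2014.

[4] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, pp. 2562–2567, 2014.

[5] Y. Yazıcıoğlu, M. Shabbir, W. Abbas, and X. Koutsoukos, "Strong structural controllability of networks: Comparison of bounds using distances and zero forcing," *Automatica*, vol. 146, 110562, 2022.

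[6] C. O. Aguilar and B. Gharesifard, "Necessary conditions for controllability of nonlinear networked control systems," in *Proc. American Control Conference*, 2014.

[7] A. J. Whalen, S. N. Brennan, T. D. Sauer, and S. J. Schiff, "Observability and controllability of nonlinear networks: The role of symmetry," *Phys. Rev. X*, vol. 5, 011005, 2015.

[8] M. T. Angulo, A. Aparicio, and C. H. Moog, "Structural accessibility and structural observability of nonlinear networked systems," arXiv:1812.04961.

[9] N. Cuneo and J.-P. Eckmann, "Controlling general polynomial networks," *Commun. Math. Phys.*, vol. 328, 2014, arXiv:1301.1235.

[10] N. Cuneo, J.-P. Eckmann, M. Hairer, and L. Rey-Bellet, "Non-equilibrium steady states for networks of oscillators," *Electron. J. Probab.*, vol. 23, 2018, arXiv:1712.09413.

[11] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

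[12] A. D. Lewis and R. M. Murray, "Configuration controllability of simple mechanical control systems," *SIAM J. Control Optim.*, vol. 35, no. 3, pp. 766–790, 1997.

[13] J.-M. Coron, *Control and Nonlinearity*. American Mathematical Society, 2007.

[14] H. J. Sussmann and V. Jurdjevic, "Controllability of nonlinear systems," *J. Differential Equations*, vol. 12, pp. 95–116, 1972.

[15] M. Grohe, K. Kersting, M. Mladenov, and E. Selman, "Dimension reduction via colour refinement," in *Proc. European Symposium on Algorithms*, 2014.

[16] S. Khuller, B. Raghavachari, and A. Rosenfeld, "Landmarks in graphs," *Discrete Appl. Math.*, vol. 70, pp. 217–229, 1996.
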